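# Choosing the best random projection for a convex feasibility problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A system $Ax=b,\ x\in X$ with $m$ equations can be relaxed by keeping only $k$ random combinations of them. We let the law of these combinations depend arbitrarily on $A$ and $X$, but not on $b$. We ask how much the convex body $AX$ must be dilated before each right-hand side outside it is likely to remain infeasible. Up to logarithmic factors, the worst-case dilation is $1+(m-k)/\sqrt k$ for general bodies and $1+(m-k)/\min\{k,\sqrt m\}$ for centrally symmetric ones. For a dilation of $1+\varepsilon$, the number of equations that can always be removed is of order exactly $\varepsilon\sqrt m$.

## 1 Introduction

Vu, Poirion and Liberti [15] proposed to test the feasibility of $Ax=b,\ x\in X$ by solving $TAx=Tb,\ x\in X$, where $T$ is a Johnson–Lindenstrauss matrix with few rows. Feasible instances stay feasible. They showed that infeasible ones are likely to stay infeasible, at a rate governed by Euclidean quantities such as a separation margin or the distortion $\mu_A$ of their $A$-norm. Later work treats optimal values [16], general convex sets through generic chaining [4], and lower bounds for Gaussian projections [17]. For Gaussian $T$, sharp geometric criteria are also available [6, 1]. All these results fix the law of $T$ in advance. Projections have also been learned from sample instances [12].

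The Euclidean quantities change under row operations on $(A,b)$, whereas feasibility does not. A poor guarantee might therefore be due only to badly chosen equations, or to a projector that ignores the structure of $A$. In this paper we determine what is possible when the projector is designed for $(A,X)$, with infeasibility measured by a dilation of $K=AX$. We obtain three conclusions.

- For general bodies and $k\le m/2$, a preconditioned Gaussian matrix is worst-case optimal among all random projections, up to a logarithmic factor.
- For symmetric bodies, a different projector achieves dilation $O(m/k+\sqrt m)$, where the Gaussian width estimate gives $O(m/\sqrt k)$. In the worst case, $m/2$ rows are hardly better than $\sqrt m$ rows.
- Every body allows the removal of order $\varepsilon\sqrt m$ equations at dilation $1+\varepsilon$, and some bodies allow no more.

The Gaussian upper bound is a routine combination of known tools. To our knowledge, the other two upper bounds and the lower bounds of Theorem 6.3 and Section 7 are new. Linear sketches with one-sided error have been studied for estimating the coordinates of a vector [8]. A contrast between symmetric and general bodies is known for approximation by polytopes with few facets [3, 7]. The lower bounds for that problem do not apply here, because $TK$ can have arbitrarily many facets.

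The geometry is as follows. The contact points of $K$ with its largest inscribed ellipsoid give valid inequalities that are spread evenly over all directions. We sample them to build either the rows or the kernel of $T$. Conversely, if $K$ has many random facets, then no kernel can avoid disturbing most of them. Finally, a body without symmetry can have many such hard bodies as faces, and no centre is close to all of them.

Section 2 states the problem and the main theorem. Sections 3, 4 and 5 analyse the three projectors. Sections 6 and 7 prove the lower bounds. Section 8 treats matrices with few columns and lists what remains open.

## 2 Convex membership and the gap of a projection

The restricted linear membership problem of [15] asks whether $b\in AX$, given $A\in\mathbb R^{m\times n}$ and $X\subseteq\mathbb R^n$. We assume that $K=AX$ is a *convex body*, that is, compact and convex with nonempty interior. This covers convex hull membership and linear feasibility with bounded variables.

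A random $k\times m$ matrix $T$ has *gap* $\delta\ge0$ for $K$ if there is a centre $z\in K$ such that
$$\mathsf{Prob}(Tb\notin TK)\ge\tfrac23\qquad\text{for every } b\notin z+(1+\delta)(K-z).\tag{1}$$

> **Best Projection Problem (BPP).** Given $K$ and $k$, find the infimum $\Delta(K,k)$ of the gaps of all random $k\times m$ matrices.

If $Tb\in TK$, then $Tb$ is also the image of a feasible right-hand side. So no other use of $Tb$ can certify more infeasible instances.

Let $\Delta(m,k)$ be the supremum of $\Delta(K,k)$ over convex bodies in $\mathbb R^m$. Let $\Delta_s(m,k)$ be the supremum over *symmetric* bodies, meaning $K=-K$.

**2.1 Theorem.** *There are absolute constants $c,C,m_0>0$ such that the following hold for all $m\ge m_0$ and $1\le k<m$.*

*(i) For general bodies,*
$$c\,\frac{m-k}{\sqrt{k\ln(2k)}}\le\Delta(m,k)\le C\,\frac{(m-k)\sqrt{\ln m}}{\sqrt k}.$$

*(ii) For symmetric bodies,*
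$$c\,\frac{m-k}{\min\{k,\sqrt{m\ln m}\}}\le\Delta_s(m,k)\le C\,\frac{m-k}{\min\{k,\sqrt m\}}.$$

*(iii) If $m-k\le m/\ln^2m$, then*
$$c\,\frac{m-k}{\sqrt m}\le\Delta_s(m,k)\le\Delta(m,k)\le C\,\frac{m-k}{\sqrt m}.$$

*All the lower bounds are attained by polytopes with $O(m^3)$ facets.*

The proof is completed in Section 7. We shall use that $Tb\in TK$ if and only if $b\in K+\ker T$. Also, $\Delta(K,k)$ is nonincreasing in $k$ and invariant under invertible affine maps of $K$.

For symmetric $K$ we may always take $z=0$. Indeed, the set $F$ of points $b$ with $\mathsf{Prob}(Tb\notin TK)<2/3$ satisfies $F=-F$. If it lies in $(1+\delta)K-\delta z$, then it also lies in $(1+\delta)K+\delta z$, and hence in $(1+\delta)K$ by averaging.

We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|x\|_K=\min\{t\ge0: x\in tK\}$ when $0$ is interior to $K$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

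**2.2 Example.** Suppose that the columns of $A$ span $\mathbb R^m$ and come in opposite pairs, and let $K$ be their convex hull. Then $\|b\|_K$ is the $A$-norm of [15],
$$\|b\|_A=\min\Big\{\sum_i\lambda_i: A\lambda=b,\ \lambda\ge0\Big\}.$$
We always have $\|Tb\|_{TA}\le\|b\|_A$. By homogeneity, gap $\delta$ means that $\|b\|_A\le(1+\delta)\|Tb\|_{TA}$ with probability at least $2/3$ for each $b$. Thus part (ii) is a Johnson–Lindenstrauss lemma for the $A$-norm, with distortion independent of $n$ and $\mu_A$. It is sharp up to constants for $k\le\sqrt m$ and for $k\ge m-m/\ln^2m$.

## 3 John's position and Gaussian projections

In this section we recall our tools and record what Gaussian matrices achieve. John's theorem can be stated as follows.

**3.1 Theorem (John [10]; see [2]).** *Every convex body in $\mathbb R^m$ has an invertible affine image $K$ that contains the Euclidean unit ball and admits a random unit vector $U$, taking at most $2m^2$ values, with*
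$$\mathbb E\,U=0,\qquad \mathbb E\,UU^\top=I/m,\qquad \langle U,x\rangle\le1\quad\text{for all }x\in K.$$
*If the original body is symmetric, so is $K$.*

We then say that $K$ is in *John's position*. A centred variable $Z$ satisfies $\mathbb E|Z|=2\,\mathbb E\max\{Z,0\}$, so in this position
$$\|x\|_K\le\|x\|,\qquad \mathbb E|\langle U,x\rangle|\le2\|x\|_K.\tag{2}$$

We also use the following standard facts about a standard Gaussian vector $g\in\mathbb R^j$; see [2, 13].

- **(G1)** If $f$ is 1-Lipschitz and $t\ge0$, each of the events $f(g)\ge\mathbb Ef+t$ and $f(g)\le\mathbb Ef-t$ has probability at most $e^{-t^2/2}$.
- **(G2)** $\mathsf{Prob}(\|g\|^2\le tj)\le(te^{1-t})^{j/2}\le\sqrt{et}$ for $0<t<1$.
- **(G3)** $\mathbb E\max_{i\le q}|\langle g,u_i\rangle|\le\sqrt{2\ln(2q)}$ if all $\|u_i\|\le1$. An $s\times m$ standard Gaussian matrix has expected norm at most $\sqrt s+\sqrt m$.
- **(G4)** (Šidák) The probability that $g$ lies in a finite intersection of symmetric slabs is at least the product of their probabilities.

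The next lemma is a form of Gordon's escape theorem [6]. The Gaussian decomposition in its proof also appears in [4].

**3.2 Lemma.** *Let $K$ contain the unit ball, and let $w=\mathbb E\max_{x\in K}\langle g,x\rangle$. A standard Gaussian $k\times m$ matrix $G$ has gap $\delta=60w/\sqrt k$ for $K$, with centre $0$.*

*Proof.* Let $b\notin(1+\delta)K$. Let $p$ be its nearest point in $K$, and set $d=\|b-p\|$ and $u=(b-p)/d$. Since $b\in(1+d)K$, we have $d>\delta$. Moreover $\langle u,b-x\rangle\ge d$ for all $x\in K$.

Put $\xi=Gu$ and $h=(I-uu^\top)G^\top\xi/\|\xi\|$. As $G(I-uu^\top)$ is independent of $\xi$, the vector $h$ is standard Gaussian in $u^\perp$. If $Gb=Gx$ for some $x\in K$, then taking the inner product with $\xi/\|\xi\|$ gives
$$d\|\xi\|\le\|\xi\|\langle u,b-x\rangle=\langle h,x-p\rangle\le W:=\max_{y\in K}\langle h,y-p\rangle.$$
Here $W\ge0$, and $\mathbb EW\le w$ by Jensen's inequality. By Markov's inequality and (G2), with probability at least $2/3$ both $W\le6w$ and $\|\xi\|\ge\sqrt k/10$. Then $d\|\xi\|>W$, so no such $x$ exists. ∎

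**3.3 Corollary.** *For $m\ge2$, every convex body satisfies $\Delta(K,k)\le Cm\sqrt{(\ln m)/k}$. Every symmetric body satisfies $\Delta(K,k)\le60m/\sqrt k$.*

*Proof.* Put $K$ in John's position. For $x\in K$, (2) gives
$$\langle g,x\rangle=m\,\mathbb E_U\big[\langle g,U\rangle\langle U,x\rangle\big]\le2m\max_u|\langle g,u\rangle|,$$
where $u$ ranges over the values of $U$. Hence $w\le Cm\sqrt{\ln m}$ by (G3). If $K$ is symmetric, then $\|x\|^2=m\,\mathbb E\langle U,x\rangle^2\le m$ on $K$, so $w\le m$. ∎

## 4 Projections of symmetric bodies

We now improve $m/\sqrt k$ to $m/k+\sqrt m$ for symmetric bodies. Each row will be a signed sum of copies of $U$. Short sums detect a point that violates many of the inequalities $|\langle U,x\rangle|\le1$ moderately. Long sums detect a point that violates a few of them greatly. Sampling at several rates is an idea from streaming algorithms [9]. Here, letting the lengths grow linearly avoids any logarithmic loss.

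**4.1 Proposition.** *Every symmetric convex body in $\mathbb R^m$ satisfies $\Delta(K,k)\le Cm/\min\{k,\sqrt m\}$.*

*Proof.* For $k<160$ use Corollary 3.3. Otherwise put $K$ in John's position, and let
$$h=\min\{\lfloor k/160\rfloor,\lfloor\sqrt m\rfloor\},\qquad s=\lceil m/h^2\rceil.$$
With independent copies $U_{li}$ of $U$ and independent uniform signs $\epsilon_{li}$, define the rows
$$t_l=\sum_{i=1}^{ls}\epsilon_{li}U_{li},\qquad l=1,\dots,h.$$
By symmetry of $K$, we have $|\langle t_l,x\rangle|\le ls$ for all $x\in K$.

> **Claim.** For each unit vector $u$, with probability at least $1/144$ some $l$ satisfies $|\langle t_l,u\rangle|\ge l/(3h)$.

Assume the claim for now, and let $\|b\|_K>6m/h$. Since $hs\le m/h+h\le2m/h$, (2) gives $\|b\|>3hs$. So with probability at least $1/144$, some row has $|\langle t_l,b\rangle|>ls$ and separates $b$ from $K$. Let $T$ consist of 160 independent copies of these $h$ rows. It has at most $k$ rows, and it fails with probability at most $(1-1/144)^{160}<1/3$. Hence $1+\Delta(K,k)\le6m/h$. ∎

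*Proof of the claim.* Let $Y=h|\langle U,u\rangle|$, and define $Y_{li}$ in the same way from $U_{li}$. Then $0\le Y\le h$ and $s\,\mathbb EY^2\ge1$. We use the Paley–Zygmund inequality in the following form: if $V\ge0$ and $\mathbb EV^2\le3(\mathbb EV)^2$, then $\mathsf{Prob}(V\ge\mathbb EV/2)\ge1/12$.

First suppose that $s\,\mathbb E[Y^2\mathbf 1_{Y<1}]\ge1/2$. The variable $V=\sum_{i\le s}Y_{1i}^2\mathbf 1_{Y_{1i}<1}$ has mean $\mu\ge1/2$, and $\mathbb EV^2\le\mu^2+\mu\le3\mu^2$. So $V\ge1/4$ with probability at least $1/12$. Given the $U_{1i}$, the signed sum $h\langle t_1,u\rangle$ has variance at least $V$, and its fourth moment is at most three times its squared variance. Its square is therefore at least $V/2$ with conditional probability at least $1/12$. As $\sqrt8<3$, the claim holds with $l=1$.

Otherwise $s\,\mathbb E[Y^2\mathbf 1_{Y\ge1}]\ge1/2$, and
$$\sum_{l=1}^h ls\,\mathsf{Prob}(Y\ge l)=s\,\mathbb E\,\frac{\lfloor Y\rfloor(\lfloor Y\rfloor+1)}2\ge\frac s4\,\mathbb E[Y^2\mathbf 1_{Y\ge1}]\ge\frac18.$$
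By independence, some $Y_{li}\ge l$ with probability at least $1-e^{-1/8}>1/9$. Condition on all the sampled vectors, choose such a pair $(l,i)$, and fix all signs except $\epsilon_{li}$. At least one value of this sign gives $h|\langle t_l,u\rangle|\ge l$. The probability of success is thus at least $1/18$. ∎

## 5 Projections that remove few equations

The preceding bounds do not become small as $k$ approaches $m$. In this section we obtain small gaps by sampling the kernel of $T$ instead of its rows. Symmetry is not needed.

**5.1 Theorem (Kashin [11]; see [2]).** *There is an absolute constant $\kappa\ge1$ such that, for every $j\ge1$, some subspace $H\subseteq\mathbb R^{4j}$ of dimension $3j$ satisfies $\|y\|\le\kappa\|y\|_1/\sqrt{4j}$ for all $y\in H$.*

**5.2 Proposition.** *Let $c_0=1/(1344\kappa)$. For every convex body $K\subseteq\mathbb R^m$ and every integer $1\le j\le c_0m$,*
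$$\Delta(K,m-j)\le2800\,\kappa\, j/\sqrt m.$$

*Proof.* Put $K$ in John's position. Let $M$ be a $4j\times m$ matrix whose rows are independent copies of $U$. In Frobenius norm, $\mathbb E\|MM^\top-I\|_F^2\le16j^2/m$. So the event
$$\mathcal E=\{\|MM^\top-I\|_F^2\le192j^2/m\}$$
has probability at least $11/12$. On $\mathcal E$, at most $768j^2/m\le j$ eigenvalues of $MM^\top$ are below $1/2$. Hence the span $V$ of the eigenvectors of $M^\top M$ with eigenvalue at least $1/2$ has dimension at least $3j$. The subspace
$$\Big\{v\in V:\ Mv\in H,\ \sum_l(Mv)_l=0\Big\}$$
then has dimension at least $3j-j-1\ge j$. Choose a $j$-dimensional subspace $N$ of it, and an $(m-j)\times m$ matrix $T$ with kernel $N$. Outside $\mathcal E$, choose $T$ arbitrarily.

Let $P_V$ be the orthogonal projection onto $V$. By the definition of $V$,
$$|\langle y,v\rangle|\le\|P_Vy\|\,\|v\|\le2\|My\|\,\|Mv\|\qquad(y\in\mathbb R^m,\ v\in V).\tag{3}$$

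Now fix $b\ne0$ and put $\theta=\mathbb E|\langle U,b\rangle|$. We test $b$ against two deterministic vectors.

- Let $y_0$ satisfy $\langle y_0,b\rangle=\|b\|_K$ and $\langle y_0,x\rangle\le1$ on $K$. Then $\|y_0\|\le1$.
- Let $y_1=\mathbb E[\operatorname{sign}(\langle U,b\rangle)\,U]$. Then $\langle y_1,b\rangle=\theta$, and $\langle y_1,x\rangle\le\mathbb E|\langle U,x\rangle|$ for all $x$. Hence $\langle y_1,x\rangle\le2$ on $K$, and $\|y_1\|\le1/\sqrt m$.

We have $\mathbb E\|My\|^2=4j\|y\|^2/m$ and $\mathbb E\|Mb\|_1=4j\theta$. By Markov's inequality, each of the bounds
$$\|My_0\|\le7\sqrt{j/m},\qquad\|My_1\|\le7\sqrt j/m,\qquad\|Mb\|_1\le48j\theta$$
fails with probability at most $1/12$. So all three hold together with $\mathcal E$ with probability at least $2/3$. Assume that they do, and that $Tb\in TK$. It suffices to show that $\|b\|_K\le1+2800\kappa j/\sqrt m$.

Choose $v\in N$ with $x=b+v\in K$. Then $(Mv)_l\le1+|(Mb)_l|$ for every $l$. The coordinates of $Mv$ sum to zero, so
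$$\|Mv\|_1\le2\,(4j+\|Mb\|_1)\le8j(1+12\theta).$$
Since $Mv\in H$, we get $\|Mv\|\le4\kappa\sqrt j\,(1+12\theta)$. Applying (3) to $y_1$ gives
$$\theta=\langle y_1,x\rangle-\langle y_1,v\rangle\le2+56\kappa\,\frac jm\,(1+12\theta)\le2+\frac1{24}+\frac\theta2.$$
Thus $1+12\theta\le50$. Applying (3) to $y_0$ now gives
$$\|b\|_K=\langle y_0,x\rangle-\langle y_0,v\rangle\le1+56\kappa\,\frac j{\sqrt m}\cdot50,$$
as required. ∎

## 6 Lower bounds for symmetric bodies

In this section we construct symmetric polytopes that are hard for every projector. It is enough to find right-hand sides that are hard for each fixed kernel.

**6.1 Lemma.** *Let $K$ be symmetric, let $D>0$, and let $\beta$ be a finitely supported random vector with $\|\beta\|_K=1$. Suppose that $\mathsf{Prob}(D\beta\in K+N)\ge1/2$ for every subspace $N$ of dimension $m-k$. Then $\Delta(K,k)\ge D-1$.*

*Proof.* Let $T$ have gap $\delta$ with centre $0$, and take $\beta$ independent of $T$. Since $\dim\ker T\ge m-k$, averaging yields a value $b$ of $D\beta$ with $\mathsf{Prob}(Tb\in TK)\ge1/2$. By (1), $b\in(1+\delta)K$, so $D\le1+\delta$. ∎

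**6.2 Proposition.** *The cube $K=[-1,1]^m$ satisfies $\Delta(K,k)\ge\frac m{2k}-1$.*

*Proof.* Let $\dim N=m-k$. By duality, the $\ell_\infty$ distance from the coordinate vector $e_i$ to $N$ is
$$d_i=\max\{y_i:\ y\in N^\perp,\ \|y\|_1\le1\}.$$
Choose $y^1,\dots,y^k$ in the $\ell_1$ unit ball of $N^\perp$ so that they span a parallelepiped of maximal volume. By Cramer's rule, every point of that ball is $\sum_r\alpha_ry^r$ with all $|\alpha_r|\le1$. Hence $\sum_id_i\le\sum_r\|y^r\|_1\le k$, and at least half of the $d_i$ are at most $2k/m$. Apply Lemma 6.1 with $\beta$ uniform on the $e_i$. ∎

For larger $k$ we use a random polytope of the kind introduced by Gluskin [5]. Controlling all quotients of such a polytope through a net is an established method; see [14]. What we must prove is that *every* kernel shortens *most* facet normals.

**6.3 Theorem.** *There is an absolute integer $m_1\ge2$ such that, for each $m\ge m_1$, some symmetric polytope $K_m\subseteq\mathbb R^m$ with at most $2m^3$ facets satisfies*
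$$\Delta(K_m,m-j)\ge\begin{cases}cj/\sqrt m&\text{if }1\le j\le m/\ln^2m,\\[2pt] cj/\sqrt{m\ln m}&\text{if }1\le j<m.\end{cases}$$

*Proof.* Throughout, $m$ is sufficiently large. Let $q=m^3$. Put $\sigma_j=4001\sqrt m$ if $j\le m/\ln^2m$, and $\sigma_j=6\sqrt{m\ln m}$ otherwise.

> **Claim.** There are vectors $g_1,\dots,g_q$ spanning $\mathbb R^m$ such that:
>
> (a) $m/2\le\|g_i\|^2\le2m$ and $|\langle g_i,g_l\rangle|\le6\sqrt{m\ln m}$ for all $i\ne l$;
>
> (b) for every subspace $N$ of dimension $j\ge1$, at least $q/2$ indices $i$ admit a vector $v_i\in N$ with $\langle v_i,g_i\rangle\ge j/2000$ and $|\langle v_i,g_l\rangle|\le\sigma_j$ for all $l\ne i$.

Given the claim, define
$$K_m=\{x:|\langle x,g_l\rangle|\le1\text{ for all }l\},\qquad b_i=g_i/\|g_i\|^2.$$
Then $\langle b_i,g_i\rangle=1$. For $l\ne i$ we have $|\langle b_i,g_l\rangle|\le\eta:=12\sqrt{(\ln m)/m}\le1/2$. In particular $\|b_i\|_{K_m}=1$.

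Let $\gamma=j/(2000\sigma_j)$, and note that $\gamma\eta\le1$. Put $t=\gamma(1-\eta)/(1+\gamma)\in[0,1]$. For every index $i$ given by (b),
$$\Big\|b_i-\frac{t\,v_i}{\langle v_i,g_i\rangle}\Big\|_{K_m}\le\max\Big\{1-t,\ \eta+\frac t\gamma\Big\}=\frac{1+\gamma\eta}{1+\gamma}.$$
Lemma 6.1, with $\beta$ uniform on the $b_i$, yields
$$\Delta(K_m,m-j)\ge\frac{\gamma(1-\eta)}{1+\gamma\eta}\ge\frac\gamma4.$$
Both bounds follow. ∎

*Proof of the claim.* Take the $g_i$ to be independent standard Gaussian vectors. They span $\mathbb R^m$ almost surely. Each norm bound in (a) fails with probability at most $2e^{-cm}$. Given $g_l$ with $\|g_l\|^2\le2m$, the bound on $\langle g_i,g_l\rangle$ fails with probability at most $2m^{-9}$. So (a) holds with probability $1-o(1)$.

Let $s=\lfloor m/\ln m\rfloor$. There are at most $q^s\le e^{3m}$ index sets $S$ of size $s$. For each of them, by (G1) and (G3), the matrix with rows $(g_l)_{l\in S}$ has norm above $5\sqrt m$ with probability at most $e^{-9m/2}$. So with probability $1-o(1)$,
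$$\sum_{l\in S}\|\Pi g_l\|^2\le25jm\tag{4}$$
for all such $S$, all $j$, and all orthogonal projections $\Pi$ of rank $j$.

*Step 1: candidate vectors.* For each $j$, fix an $m^{-2}$-net, in operator norm, of the set of rank-$j$ orthogonal projections. By the volume bound it can be chosen inside that set, with at most $(3m^2)^{m^2}$ elements. Consider all pairs $(\Pi,S)$ with $\Pi$ in one of these nets and $|S|\in\{0,s\}$. Their number is $e^{O(m^2\ln m)}=e^{o(q)}$.

For such a pair, put $\lambda=4000$ and
$$Q=\{x\in\operatorname{range}\Pi:\ |\langle x,g_l\rangle|\le\lambda\sqrt m\ \text{ for all }l\in S\}.$$
Let $\varphi(g)$ be the point of $Q$ nearest to $g$, equivalently to $\Pi g$. Since $Q$ is closed, convex and symmetric, $\varphi$ is odd and 1-Lipschitz, and
$$\langle\varphi(g),g\rangle\ge\|\varphi(g)\|^2,\qquad\|\varphi(g)\|\le\|g\|.\tag{5}$$
The map $\varphi$ depends only on $\Pi$ and $(g_l)_{l\in S}$. Our candidates are $x_i=\varphi(g_i)$ for $i\notin S$.

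*Step 2: most candidates are long.* Fix a pair, with $\Pi$ of rank $j$. Condition on values $(g_l)_{l\in S}$ that satisfy (4) and $\|g_l\|^2\le2m$. For a fresh standard Gaussian $g$, (G4) and Chebyshev's inequality give
$$\mathsf{Prob}(\Pi g\in Q)\ge\prod_{l\in S}\Big(1-\frac{\|\Pi g_l\|^2}{\lambda^2m}\Big)\ge e^{-50j/\lambda^2}.$$
The function $f(g)=\operatorname{dist}(\Pi g,Q)$ is 1-Lipschitz, so (G1) gives $\mathsf{Prob}(f=0)\le e^{-(\mathbb Ef)^2/2}$. Comparing the two estimates, we find $\mathbb Ef\le10\sqrt j/\lambda=\sqrt j/400$.

Thus $f>\sqrt j/40$ with probability at most $1/10$. By (G2), $\|\Pi g\|<\sqrt j/20$ also has probability at most $1/10$. It follows that each $i\notin S$ satisfies
$$\|x_i\|\ge\sqrt j/40\tag{6}$$
with conditional probability at least $4/5$, independently of the others. By Hoeffding's inequality, more than $q/4$ indices fail (6) with conditional probability at most $e^{-q/200}$.

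*Step 3: most candidates barely affect the other facets.* Fix a pair again. For distinct $i,l\notin S$, say that $l$ *obstructs* $i$ if
$$|\langle x_i,g_l\rangle|>4\sqrt{\ln m}\,\|\Pi g_l\|.$$
Suppose that more than $q/8$ indices are obstructed, and select one obstructing index for each. A uniformly random subset of the complement of $S$ contains a given obstructed index and omits its selected obstructor with probability $1/4$. Hence there is a set $J$, disjoint from $S$, in which more than $q/32$ indices are obstructed from outside $J$.

We bound the probability of this for a fixed $J$. Condition on $(g_l)_{l\notin J}$, which also fixes $\varphi$. For $l\notin J$, the function $g\mapsto\langle\varphi(g),g_l\rangle$ is odd and $\|\Pi g_l\|$-Lipschitz. By (G1), each $i\in J$ is obstructed from outside $J$ with probability at most $2qm^{-8}=2m^{-5}$. These events are conditionally independent. Summing over $J$ and over its subsets, we see that more than $q/8$ indices are obstructed with probability at most
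$$4^q\,(2m^{-5})^{q/32}\le e^{-q}.$$

*Step 4: arbitrary subspaces.* There are only $e^{o(q)}$ pairs. We may therefore fix vectors satisfying (a) and (4) such that, for every pair, at most $q/4$ indices fail (6) and at most $q/8$ are obstructed.

Let $N$ have dimension $j$, and choose $\Pi$ in the net with $\|\Pi-P_N\|\le m^{-2}$. If $j>m/\ln^2m$, take $S=\emptyset$. Otherwise let $S$ consist of the $s$ indices with the largest $\|\Pi g_l\|$. In the latter case, (4) gives
$$\|\Pi g_l\|^2\le25jm/s\le50m/\ln m\qquad(l\notin S).$$

At least $q-s-q/4-q/8\ge q/2$ indices $i\notin S$ satisfy (6) and are unobstructed. For each of them, $\langle x_i,g_i\rangle\ge j/1600$ by (5). For $l\ne i$, the quantity $|\langle x_i,g_l\rangle|$ is at most $4\sqrt{2m\ln m}$ when $S=\emptyset$. When $|S|=s$, it is at most $\lambda\sqrt m$ for $l\in S$ and at most $4\sqrt{50m}$ for $l\notin S$.

Finally, put $v_i=P_Nx_i$. By (5), $\|v_i-x_i\|\le m^{-2}\sqrt{2m}$. So replacing $x_i$ by $v_i$ changes each of these inner products by at most $2/m$. This proves (b). ∎

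## 7 Lower bounds for general bodies

In this section we show that a gap is magnified when a symmetric body is made into a face of a larger body. Placing a hard symmetric face far from the centre is also the mechanism of Huang and Rudelson [7]. Since (1) allows any centre, we use many such faces, arranged as a join.

**7.1 Proposition.** *Let $K\subseteq\mathbb R^d$ be a symmetric convex body with $2\le d\le m$. There is an $m$-dimensional convex body $\widehat K$ such that, for all $k$,*
$$\Delta(\widehat K,k)\ge\frac m{6d}\,\Delta(K,k).$$

*Proof.* Write $m+1=L(d+1)+p$ with $0\le p\le d$. Then $L\ge\frac{m+1}{2(d+1)}\ge\frac m{3d}$. Define
$$\widehat K=\Big\{(x_1,\dots,x_L,t)\in(\mathbb R^d)^L\times\mathbb R_+^{L+p}:\ \sum_rt_r=1,\ \ \|x_r\|_K\le t_r\ \text{ for }r\le L\Big\}.$$
Its affine hull has dimension $Ld+L+p-1=m$, and we identify it with $\mathbb R^m$.

Let $T$ have gap $\delta$ for $\widehat K$, with centre $z$. Choose $r\le L$ with $t_r(z)\le1/L$. For $x\in\mathbb R^d$, let $\iota(x)$ be the point with $x_r=x$, $t_r=1$ and all other coordinates zero. The map $\iota$ is affine and sends $K$ into $\widehat K$. Let $T'$ be the linear part of $T\circ\iota$. Then $T\iota(x)\notin T\widehat K$ implies $T'x\notin T'K$.

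Suppose that $\iota(x)=(1+\delta)w-\delta z$ with $w\in\widehat K$. Comparing coordinates gives
$$x=(1+\delta)x_r(w)-\delta x_r(z),\qquad1=(1+\delta)t_r(w)-\delta t_r(z).$$
By symmetry of $K$,
$$\|x\|_K\le(1+\delta)t_r(w)+\delta t_r(z)=1+2\delta t_r(z)\le1+2\delta/L.$$
So whenever $\|x\|_K>1+2\delta/L$, condition (1) applies to $\iota(x)$. Hence $T'$ has gap $2\delta/L$ for $K$, and $\delta\ge\frac L2\Delta(K,k)$. ∎

*Proof of Theorem 2.1.* We begin with the upper bounds. If $m-k\le c_0m$, all three follow from Proposition 5.2. For large $m$, this includes the whole range of (iii). Otherwise $m<(m-k)/c_0$, and the upper bounds in (i) and (ii) follow from Corollary 3.3 and Proposition 4.1.

Theorem 6.3 gives the lower bound in (iii), and that in (ii) for $k\ge\sqrt{m\ln m}$. For smaller $k$ we have $k\le m/4$, and Proposition 6.2 gives $\Delta_s(m,k)\ge m/(4k)$.

For the lower bound in (i), take $m_0\ge m_1$ and let $d=\max\{2k,m_1\}$. If $d>m$, then $2k>m$ and Theorem 6.3 suffices. If $d\le m$, apply Proposition 7.1 to $K_d$. Since $d-k\ge d/2$ and $d\le m_1k$,
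$$\Delta(m,k)\ge\frac m{6d}\cdot\frac{c\,(d-k)}{\sqrt{d\ln d}}\ge\frac{c'm}{\sqrt{k\ln(2k)}}$$
for an absolute constant $c'>0$. The body $\widehat{K_d}$ has at most $2Ld^3+p\le2m^3+m$ facets. ∎

## 8 Matrices with few columns

The hard instances above have descriptions of polynomial size: take $A=I$, and let $X$ be given by its facets. In convex hull membership, however, the size of the instance is the number $n$ of vertices. For that measure we have the following bounds.

**8.1 Proposition.** *Let $1\le k<m$.*

*(i) Every symmetric $m$-dimensional polytope $K$ with $n$ vertices satisfies $\Delta(K,k)\le C\sqrt{(m\ln n)/k}$. The cross-polytope, which has $2m$ vertices, satisfies $\Delta(K,k)\ge\sqrt{m/(2k)}-1$.*

*(ii) If $k\le m/8$, some $m$-dimensional polytope $K$ with at most $2m$ vertices satisfies $\Delta(K,k)\ge m/(48k)$.*

*Proof.* In John's position, the vertices of a symmetric polytope have norm at most $\sqrt m$. The upper bound follows from (G3) and Lemma 3.2.

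For the cross-polytope, let $\beta$ be uniform on $\{\pm1/m\}^m$. If $\dim N=m-k$, then $\mathbb E\|P_{N^\perp}\beta\|^2=k/m^2$. So with probability at least $1/2$,
$$\|P_{N^\perp}\beta\|_1\le\sqrt m\,\|P_{N^\perp}\beta\|\le\sqrt{2k/m},$$
and Lemma 6.1 applies.

For (ii), apply Proposition 7.1 to the cross-polytope of dimension $d=8k$, whose gap is at least $1$ by (i). The join has $2dL+p\le2m$ vertices. ∎

Thus, with the $O(\ln n)$ rows suggested by the Johnson–Lindenstrauss lemma, even the best projector can require a dilation of order $m/\ln m$ on a matrix with only $2m$ columns.

We have not removed the logarithmic factors in Theorem 2.1(i), or in the middle range of (ii), and we have not studied the cost of computing our projectors. For general polytopes with polynomially many vertices and $k\le m/8$, we have shown only that the worst gap lies between $cm/k$ and $Cm\sqrt{(\ln m)/k}$.
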